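# Superexpressive activations from quadratic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An activation function is superexpressive if a network of fixed size using it can approximate every continuous function on a cube arbitrarily well. Yarotsky proved that solutions of triangular polynomial systems of differential equations (Pfaffian functions) never have this property. We show that solutions of very simple non-triangular systems do. For the classical Lorenz equations and almost every initial point in the basin of the attractor, each coordinate of the solution is by itself a superexpressive activation. Under two explicit nondegeneracy conditions, the same holds for planar trajectories attracted to a dissipative saddle loop. This gives a bounded analytic example solving a system of two quadratic equations. In contrast, a coordinate of a solution of a planar polynomial system is not superexpressive if its derivative has finitely many zeros. Thus the least dimension of an autonomous polynomial system generating a superexpressive activation is two, and it is three if the activation must have positive derivative.

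## 1. Introduction

For some activation functions, a network does not need to grow in order to become more accurate: one architecture is already dense in $C([0,1]^d)$. Maiorov & Pinkus (1999) constructed such an activation by writing a dense sequence of functions into its graph. Yarotsky (2021) called the property *superexpressiveness* and found elementary examples, such as the pair $\{\sin,\arcsin\}$.

He also found a general obstruction. A univariate function is *Pfaffian* on an open interval if it is a polynomial in $t$ and in a solution of a triangular polynomial system
$$f_i'=P_i(t,f_1,\ldots,f_i),\qquad i=1,\ldots,l.$$
It is *piecewise Pfaffian* if its domain splits into finitely many points and such intervals.

**Theorem 1** (Yarotsky, 2021). *No finite family of piecewise Pfaffian activations is superexpressive.*

The proof counts zeros using the bounds of Khovanskii (1991), which rely on the triangular form of the system. It is natural to ask how far the theorem extends to other differential equations.

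It cannot extend to all polynomial systems. Universal formulas and equations were constructed by Boshernitzan (1986) and Laczkovich & Ruzsa (2000). The polynomial system of Bournez & Pouly (2020) has solutions following any prescribed continuous function on $\mathbb R$ within any positive continuous error, and so has superexpressive solutions. That system, however, is large and designed for the purpose, and its initial condition encodes the target.

The explicit activations used in recent work on fixed-size networks are also designed for the purpose, usually around a floor function or a triangle wave (Zhang et al., 2022; Fan et al., 2026; Cheng et al., 2026; Li et al., 2026). See Yarotsky (2023) for a discussion of the role of these ingredients. An example of a different kind, $\operatorname{Re}\zeta(\frac34+it)$, follows from the universality theorem of Voronin (1975), but the zeta function satisfies no algebraic differential equation. Finally, chaotic maps are known to fit arbitrary *finite* data sets (Piantadosi, 2018). This is strictly weaker than uniform approximation on an interval (Yarotsky, 2023).

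In this paper we show that superexpressiveness already occurs in familiar quadratic systems, and for typical initial conditions. In Section 2 we prove it for the coordinates of almost every trajectory attracted to the classical Lorenz attractor. We also prove it for all nonconstant trajectories inside the saddle loop of an explicit planar quadratic system. The Lorenz example uses known results about the attractor, which rest on the computer-assisted theorem of Tucker (2002). The planar example needs only classical facts.

The two examples share a mechanism. Near a saddle point a trajectory is almost a pure exponential, whose amplitude records the time of the passage. The product of a growing and a decaying exponential, suitably rescaled, is flat. Repeated passages thus produce a staircase, which takes the place of the floor function.

In Section 3 we show that Theorem 1 does extend to coordinates of planar polynomial trajectories whose derivative has finitely many zeros, and we determine the least dimensions in which superexpressiveness is possible.

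## 2. Superexpressive trajectories

We use the network model of Yarotsky (2021). An architecture is a directed acyclic graph. Each hidden neuron applies its activation to an affine combination of the incoming signals, and the output neuron is affine. If an activation is defined only on an interval, the weights must keep its arguments in that interval.

**Definition 1.** A finite family of activations is *superexpressive* if for every $d$ there is an architecture, with a fixed activation from the family at each hidden neuron, whose realizations are dense in $C([0,1]^d)$ in the uniform norm. A function $\sigma$ is superexpressive if the family $\{\sigma\}$ is.

By the Kolmogorov Superposition Theorem it suffices to treat $d=1$, and then $O(d^2)$ neurons suffice for general $d$ (Yarotsky, 2021, Corollary 1).

Let $F$ be a $C^\infty$ vector field on $\mathbb R^n$ with flow $\Phi_t$. Let $\varphi:\mathbb R^n\to\mathbb R$ be a $C^\infty$ function and $\mathbf p$ a point with bounded forward orbit. Our activations have the form
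$$\sigma(t)=\varphi(\Phi_t\mathbf p),\qquad t>0. \tag{1}$$
We write $\omega(\mathbf p)$ for the set of limit points of $\Phi_t\mathbf p$ as $t\to+\infty$. This set is compact and invariant.

Our main examples are the following.

**Theorem 2.** *Each of the following functions of $t>0$ is a superexpressive activation.*

1. *Any one coordinate of a solution of the Lorenz system*
$$X'=10(Y-X),\qquad Y'=28X-Y-XZ,\qquad Z'=XY-\tfrac83Z \tag{2}$$
*whose $\omega$-limit set contains the Lorenz attractor. This condition holds for Lebesgue-almost every initial point in the basin of the attractor.*

2. *Either coordinate of any nonconstant solution of the system*
$$X'=-X+2Y+X^2,\qquad Y'=2X-Y-3X^2+\tfrac32XY \tag{3}$$
*starting in the region $\Omega=\{X>0,\ Y^2<X^2(1-X)\}$. These solutions are bounded and real analytic on all of $\mathbb R$.*

System (3) belongs to a family with explicit homoclinic orbits introduced by Sandstede (1997).

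The two parts of Theorem 2 are instances of two general results. The first concerns chaotic flows. For a Lipschitz function $g$ we write $\|g\|=\sup|g|+\operatorname{Lip}(g)$.

**Theorem 3.** *Let $\mu$ be an invariant probability measure of the flow, with compact invariant support $\Lambda$. Assume the following.*

*(M1) There are $C,c>0$ such that for all Lipschitz $g,h:\Lambda\to\mathbb R$ and all $t\ge0$,*
$$\Big|\int g\,(h\circ\Phi_t)\,d\mu-\int g\,d\mu\int h\,d\mu\Big|\le Ce^{-ct}\|g\|\,\|h\|.$$

*(M2) There are a point $\mathbf q\in\Lambda$ and constants $b\ge1$, $\lambda>0$, $A\ne0$, $\varphi_0$ such that the balls centered at $\mathbf q$ satisfy $\mu(B(\mathbf q,r))\ge r^b$ for all small $r$, and*
$$\varphi(\Phi_t\mathbf q)=\varphi_0+(A+o(1))e^{\lambda t},\qquad t\to-\infty.$$

*(M3) $\Lambda$ contains a periodic orbit on which $\varphi$ is not constant.*

*Then the activation (1) is superexpressive whenever $\omega(\mathbf p)\supset\Lambda$.*

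The second result involves no chaos.

**Theorem 4.** *Let $n=2$. Let $O$ be a saddle of $F$ with eigenvalues $-\alpha$ and $\beta$, where $\alpha>\beta>0$, and let $\gamma$ be a nonconstant orbit tending to $O$ as $t\to\pm\infty$. Assume that $d\varphi(O)$ is nonzero on both eigenvectors and that*
$$\Delta:=\int_{-\infty}^{\infty}\big(\operatorname{div}F(\gamma(t))-\operatorname{div}F(O)\big)\,dt-\ln\frac\alpha\beta\ \ne\ 0. \tag{4}$$
*Then the activation (1) is superexpressive whenever $\omega(\mathbf p)=\gamma\cup\{O\}$.*

We begin with the tools common to both proofs.

**Definition 2.** A continuous function on an open set $U\subset\mathbb R^m$ has *cost at most $W$* if, on every compact subset of $U$, it is a uniform limit of $\sigma$-networks with at most $W$ hidden neurons.

A cost bound is preserved by locally uniform limits. Costs add under linear combinations. They also add under compositions: approximate the outer function on a compact neighborhood of the range of the inner functions, and use its uniform continuity there.

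All networks with at most $W$ hidden neurons are realized by one architecture, the complete acyclic graph, in which unused neurons receive the constant input 1. So $\sigma$ is superexpressive as soon as functions of uniformly bounded cost are dense in $C([0,1])$.

**Lemma 1.** *If $\mathbf q\in\omega(\mathbf p)$, then $t\mapsto\varphi(\Phi_t\mathbf q)$ has cost at most 1 on $\mathbb R$. Suppose in addition that $\varphi(\Phi_t\mathbf q)=\varphi_0+(A+o(1))e^{\lambda t}$ as $\lambda t\to-\infty$, with $A\neq0$ and $\lambda\ne0$. Then $\exp$ has cost at most 1, and multiplication has cost at most 4.*

*Proof.* Take $\tau_k\to\infty$ with $\Phi_{\tau_k}\mathbf p\to\mathbf q$. By continuous dependence on initial conditions, $\sigma(\tau_k+t)\to\varphi(\Phi_t\mathbf q)$ locally uniformly in $t\in\mathbb R$. Under the additional assumption,
$$A^{-1}e^{s}\big(\varphi(\Phi_{(x-s)/\lambda}\mathbf q)-\varphi_0\big)\to e^x\qquad(s\to+\infty)$$
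locally uniformly in $x$. Finally, $x^2=\lim_{h\to0}h^{-2}(e^{hx}+e^{-hx}-2)$ and $4xy=(x+y)^2-(x-y)^2$. ∎

The next lemma adapts the partition of unity used by Yarotsky for $\{\sin,\arcsin\}$. It shows that it is enough to prescribe values on short windows around the integers and to detect these windows. Let $\langle z\rangle$ denote the distance from $z$ to $\mathbb Z$.

**Lemma 2.** *Suppose that $\exp$ and multiplication have finite cost. Suppose also that there are numbers $0<\delta'<\delta<\frac12$ and $W$, and an interval $I$ of positive length, such that the following holds for every $N$.*

*(V) For all $y_1,\ldots,y_N\in I$ and $\epsilon>0$ there is $V:\mathbb R\to\mathbb R$ of cost at most $W$ such that $|V(z)-y_j|<\epsilon$ whenever $|z-j|\le\delta$, $j=1,\ldots,N$.*

*(D) There is $D:\mathbb R\to\mathbb R$ of cost at most $W$ such that, for $z\in[1,N]$, we have $D(z)<0$ if $\langle z\rangle\le\delta'$ and $D(z)>0$ if $\langle z\rangle\ge\delta$.*

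*Then $\sigma$ is superexpressive.*

*Proof.* Let $f\in C([0,1])$ and $\epsilon>0$. After an affine change of values, we may assume that $f$ takes values in $I$. Extend $f$ continuously to $\mathbb R$ by constants. Choose an integer $M$ such that $|f(x)-f(x')|<\epsilon$ for $|x-x'|\le1/M$.

Put $m=\lceil1/\delta'\rceil$, $N=M+2$ and
$$z_i(x)=Mx+1+\tfrac im,\qquad i=0,\ldots,m-1.$$
For $x\in[0,1]$, all $z_i(x)$ lie in $[1,N]$, and $\langle z_i(x)\rangle\le\delta'$ for at least one $i$.

Let $V_i$ be given by (V) for the values $y_j=f\big((j-1-\frac im)/M\big)$. Then
$$|V_i(z_i(x))-f(x)|<2\epsilon\quad\text{if }\langle z_i(x)\rangle\le\delta. \tag{5}$$
Elsewhere on $[0,1]$ we know only that $V_i\circ z_i$ is bounded. For $R>0$ define
$$g_i(x)=\exp\big(-e^{RD(z_i(x))}\big),\qquad \psi_i=g_i\prod_{l<i}(1-g_l),\qquad \widetilde f=\sum_{i=0}^{m-1}\psi_i\cdot(V_i\circ z_i).$$
We have $0\le\psi_i\le g_i\le1$ and $\sum_i\psi_i=1-\prod_i(1-g_i)$. Therefore
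$$\widetilde f-f=\sum_i\psi_i\cdot(V_i\circ z_i-f)-f\prod_i(1-g_i).$$

Let $R\to\infty$ with the $V_i$ and $D$ fixed. By compactness, $g_i\to0$ uniformly where $\langle z_i\rangle\ge\delta$, and $g_i\to1$ uniformly where $\langle z_i\rangle\le\delta'$. In particular, $\prod_i(1-g_i)\to0$ uniformly on $[0,1]$. Together with (5), this gives $\limsup_{R\to\infty}\|\widetilde f-f\|_\infty\le2\epsilon$. The cost of $\widetilde f$ is bounded independently of $f$, $\epsilon$ and $R$. ∎

**Proof of Theorem 3.** We may assume $\varphi_0=0$. By Lemma 1, $\exp$ and multiplication have finite cost, and $t\mapsto\varphi(\Phi_t\mathbf p')$ has cost at most 1 for every $\mathbf p'\in\Lambda$. Let $L$ be a Lipschitz constant of $F$ on $\Lambda$. By Gronwall's inequality,
$$|\Phi_t\mathbf p'-\Phi_t\mathbf p''|\le e^{L|t|}|\mathbf p'-\mathbf p''|,\qquad \mathbf p',\mathbf p''\in\Lambda,\ t\in\mathbb R. \tag{6}$$

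We first find orbits that come exponentially close to $\mathbf q$ at many prescribed times. We use the standard device of iterating the mixing estimate along a lacunary sequence. It is essential that the constants $\nu$ and $\theta$ below do not depend on $N$.

**Lemma 3.** *There are $\nu\ge2$ and $\theta>0$ with the following property. Fix $N$, let $T$ be sufficiently large, and put $T_j=\nu^jT$. Then for any real $s_1,\ldots,s_N$ with $T_j\le|s_j|\le2T_j$ there is $\mathbf p'\in\Lambda$ such that*
$$|\Phi_{s_j}\mathbf p'-\mathbf q|\le e^{-\theta T_j},\qquad j=1,\ldots,N.$$

*Proof.* Set $\theta=c/(12b)$, $\nu=\max\{2,\,4(\theta+2L)/c\}$ and $r_j=e^{-\theta T_j}$. Define on $\Lambda$
$$h_j(\mathbf x)=\max\Big\{0,\,1-\frac{|\mathbf x-\mathbf q|}{r_j}\Big\},\qquad g_j=\prod_{i\le j}h_i\circ\Phi_{s_i}.$$
By (M2), for large $T$,
$$\int h_j\,d\mu\ge\tfrac12(r_j/2)^b\ge r_j^{2b}=e^{-cT_j/6}.$$
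We also have $\|h_j\|\le2/r_j\le2e^{cT_j/12}$. All factors of $g_j$ take values in $[0,1]$, so (6) gives
$$\|g_j\|\le(N+1)e^{(\theta+2L)T_j}\le(N+1)e^{cT_{j+1}/4}.$$

We prove by induction that $\int g_j\,d\mu\ge e^{-cT_j/2}$. For $j=1$ this follows from the invariance of $\mu$. Invariance also shows that (M1) holds for negative $t$, with $|t|$ in the exponent. Apply it to $g_j$ and $h_{j+1}$ at time $s_{j+1}$. Since $T_j\le T_{j+1}/2$, we obtain
$$\int g_{j+1}\,d\mu\ \ge\ e^{-5cT_{j+1}/12}-2C(N+1)e^{-2cT_{j+1}/3}\ \ge\ e^{-cT_{j+1}/2}$$
for large $T$. Thus $g_N(\mathbf p')>0$ for some $\mathbf p'\in\Lambda$, and this point is as required. ∎

*Condition (V).* Put
$$\rho=\min\Big\{\frac18,\ \frac{\theta}{8(L+\lambda)}\Big\},\qquad\delta=\log_\nu(1+\rho)<\tfrac12,\qquad I=[1,2].$$
For any point $\mathbf p'$ provided by Lemma 3, we claim that
$$\varphi(\Phi_{s_j+\tau}\mathbf p')=(A+o(1))e^{\lambda\tau}\qquad\text{for }-4\rho T_j\le\tau\le-\tfrac12\rho T_j, \tag{7}$$
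uniformly as $T\to\infty$. Indeed, this asymptotic formula holds for $\varphi(\Phi_\tau\mathbf q)$ by (M2), while by (6)
$$e^{-\lambda\tau}\big|\varphi(\Phi_{s_j+\tau}\mathbf p')-\varphi(\Phi_\tau\mathbf q)\big|=O\big(e^{(L+\lambda)|\tau|-\theta T_j}\big)=O\big(e^{-\theta T_j/2}\big).$$

Given $y_1,\ldots,y_N\in I$, apply Lemma 3 twice, with the times
$$s_j=(1+2\rho)T_j-\lambda^{-1}\ln y_j\qquad\text{and}\qquad s_j'=-(1+2\rho)T_j.$$
Both choices are admissible for large $T$. Call the resulting points $\mathbf p_1$ and $\mathbf p_2$, and define
$$V(z)=A^{-2}e^{4\rho\lambda t}\,\varphi(\Phi_t\mathbf p_1)\,\varphi(\Phi_{-(1+4\rho)t}\,\mathbf p_2),\qquad t=T\nu^z.$$
The cost of $V$ is bounded by an absolute constant.

If $|z-j|\le\delta$, then $(1-\rho)T_j\le t\le(1+\rho)T_j$. Since $\rho\le\frac18$, both $t-s_j$ and $-(1+4\rho)t-s_j'$ lie in $[-4\rho T_j,-\frac12\rho T_j]$ for large $T$. Hence (7) gives
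$$\varphi(\Phi_t\mathbf p_1)=(A+o(1))\,y_j\,e^{\lambda(t-(1+2\rho)T_j)},$$
$$\varphi(\Phi_{-(1+4\rho)t}\,\mathbf p_2)=(A+o(1))\,e^{\lambda((1+2\rho)T_j-(1+4\rho)t)}.$$
All exponentials in $V$ cancel, and $V(z)=y_j+o(1)$ uniformly on $|z-j|\le\delta$. This proves (V).

*Condition (D).* By (M3), the values of $\varphi$ along some orbit in $\Lambda$ form a nonconstant continuous periodic function. Rescaling time, we obtain a function $\chi$ of cost at most 1 whose least period is 1.

For each $z\in[\delta,1-\delta]$ there is $u$ with $\chi(z+u)\ne\chi(u)$. By compactness, we can choose finitely many $u_l$ so that
$$D_0(z)=\sum_l\big(\chi(z+u_l)-\chi(u_l)\big)^2$$
has a positive minimum $2c_0$ on $[\delta,1-\delta]$. The function $D_0$ is 1-periodic and vanishes at 0. So $D=D_0-c_0$ satisfies (D) for all $N$, with a sufficiently small $\delta'$. Lemma 2 completes the proof. ∎

In the plane we cannot prescribe the times at which the trajectory passes the saddle. Instead, we show that these times automatically produce a staircase.

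**Proof of Theorem 4.** We may assume $\varphi(O)=0$. Put $\nu=\alpha/\beta>1$.

A smooth planar flow is $C^1$-conjugate to its linear part near a hyperbolic saddle (Hartman, 1960). Thus there are $C^1$ coordinates $(\xi,\eta)$ near $O$, defined on a neighborhood of the square $[-1,1]^2$, in which the flow is $(e^{-\alpha t}\xi,e^{\beta t}\eta)$. We choose them so that $\gamma$ meets the square only in the two positive half-axes. It leaves the square at $P=(0,1)$ and, after a time $\tau$, re-enters it at $Q=(1,0)$. By assumption,
$$\varphi=A\xi+B\eta+o(|\xi|+|\eta|),\qquad AB\ne0. \tag{8}$$
Lemma 1, applied with $\mathbf q=Q$ and $\lambda=-\alpha$, shows that $\exp$ and multiplication have finite cost.

The orbit of $\mathbf p$ crosses the side $\xi=1$ arbitrarily close to $Q$. At all sufficiently late crossings near $Q$ we have $\eta>0$. Otherwise the orbit would converge to $O$ or accumulate at $(0,-1)$.

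An orbit entering at $(1,\eta)$ leaves at $(\eta^\nu,1)$. It then follows $\gamma$ back to the side $\xi=1$. This last transition is a local $C^1$ diffeomorphism taking $P$ to $Q$, and its derivative $\varkappa$ at $P$ is positive by the preceding remark.

Consequently, there are successive entrance and exit times $0<a_1<b_1<a_2<b_2<\cdots$ such that
$$\xi(t)=e^{-\alpha(t-a_k)},\qquad\eta(t)=e^{-\beta(b_k-t)}\qquad(a_k\le t\le b_k), \tag{9}$$
and
$$b_k-a_k\to\infty,\qquad a_{k+1}-b_k\to\tau,\qquad \eta(a_{k+1})/\xi(b_k)\to\varkappa. \tag{10}$$

Geometric growth of such times is classical, and constants like $\Delta$ appear as conjugacy invariants in Takens (1994). We need the following form of these facts.

**Lemma 4.** *We have $a_{k+1}/a_k\to\nu$ and $b_k/a_k\to\nu$. The numbers $\ell_k=\alpha a_k-\beta b_k$ satisfy $\ell_{k+1}-\ell_k\to\Delta$.*

*Proof.* Put $T_k=b_k-a_k$. By (9) and (10),
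$$\beta T_{k+1}=\alpha T_k-\ln\varkappa+o(1),$$
so $T_{k+1}/T_k\to\nu$. Since $a_{k+1}-a_k=T_k+\tau+o(1)$, the Stolz–Cesàro theorem gives $a_{k+1}/a_k\to\nu$. Then also $b_k/a_k\to\nu$. Furthermore,
$$\ell_{k+1}-\ell_k=\alpha(T_k+\tau)-\beta(T_{k+1}+\tau)+o(1)\ \longrightarrow\ (\alpha-\beta)\tau+\ln\varkappa .$$

It remains to identify this limit. The differential of $\Phi_\tau$ at $P$ takes $F(P)=\beta\partial_\eta$ to $F(Q)=-\alpha\partial_\xi$. It takes $\partial_\xi$ to $\varkappa\partial_\eta$ plus a multiple of $\partial_\xi$. Its determinant in the coordinates $(\xi,\eta)$ is therefore $\varkappa\alpha/\beta$.

Write the Euclidean area element as $J\,d\xi\,d\eta$, where $J$ is continuous and positive, and let $\gamma(0)=P$. By Liouville's formula, for $s>0$,
$$\exp\int_{-s}^{\tau+s}\operatorname{div}F(\gamma(t))\,dt=e^{2(\beta-\alpha)s}\,\frac{\varkappa\alpha}{\beta}\,\frac{J(\gamma(\tau+s))}{J(\gamma(-s))}.$$
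The last ratio tends to 1 as $s\to\infty$, and $\operatorname{div}F(O)=\beta-\alpha$. Hence
$$\Delta=(\alpha-\beta)\tau+\ln\varkappa, \tag{11}$$
as required. ∎

We now examine $\sigma$ at the times $t=a_K\nu^z$ as $K\to\infty$. Write $z=j+w$ with $j\in\mathbb Z$ fixed and $0<w<1$, and put $k=K+j$. By Lemma 4, $a_k/t\to\nu^{-w}$ and $b_k/t\to\nu^{1-w}$. So (9) applies for large $K$, and
$$-\frac{\ln\xi(t)}t\to u(w):=\alpha(1-\nu^{-w}),\qquad-\frac{\ln\eta(t)}t\to v(w):=\beta(\nu^{1-w}-1), \tag{12}$$
locally uniformly in $w\in(0,1)$.

On $[0,1]$ the function $u$ increases from 0, and $v$ decreases to 0. Let $w_*$ be their crossing point. By (8), and again locally uniformly in $w$,
$$\sigma(t)=\begin{cases}(A+o(1))\,\xi(t),&0<w<w_*,\\ (B+o(1))\,\eta(t),&w_*<w<1,\\ O(\xi(t)+\eta(t)),&0<w<1.\end{cases} \tag{13}$$

*Condition (V).* Choose $w_1$, $w_2$ and $\delta>0$ with $[w_1-\delta,w_1+\delta]\subset(0,w_*)$ and $[w_2-\delta,w_2+\delta]\subset(w_*,1)$. For $z\in\mathbb R$ define
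$$S_K(z)=\frac{e^{\alpha t_1-\beta t_2-\ell_K}}{AB}\,\sigma(t_1)\sigma(t_2),\qquad t_i=a_K\nu^{z+w_i}.$$
The arguments of $\sigma$ are positive, and the cost of $S_K$ is bounded independently of $K$. By (9), (13) and Lemma 4, for every fixed $j\in\mathbb Z$,
$$S_K(z)=(1+o(1))\,e^{\ell_{K+j}-\ell_K}\to e^{j\Delta}\qquad\text{uniformly on }|z-j|\le\delta. \tag{14}$$
This is the staircase. It also yields a substitute for a periodic function, since
$$G_K(z):=e^{-\Delta z}S_K(z)\to e^{-\Delta(z-j)}\qquad\text{uniformly on }|z-j|\le\delta. \tag{15}$$

We can now use Yarotsky's irrational winding argument. Let $I=\{e^{-\Delta r}:|r|\le\delta/2\}$. This interval has positive length because $\Delta\ne0$. Let $y_j=e^{-\Delta r_j}\in I$, $j=1,\ldots,N$, be given.

The numbers $e^{j\Delta}$ are distinct. So a nontrivial rational combination of the functions $s\mapsto\exp(se^{j\Delta})$ is a nonzero analytic function and has at most countably many zeros. There are only countably many such combinations. Hence we can fix $s$ such that the numbers $\exp(se^{j\Delta})$, $j=1,\ldots,N$, are rationally independent.

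By Kronecker's theorem there is a real $s'$ with
$$s'\exp(se^{j\Delta})=n_j+r_j',\qquad n_j\in\mathbb Z,$$
where each $r_j'\in(-\delta,\delta)$ is as close to $r_j$ as we wish. Keep $s$ and $s'$ fixed and let $K\to\infty$. By (14) and (15),
$$V_K(z):=G_K\big(s'\exp(sS_K(z))\big)\to e^{-\Delta r_j'}\qquad\text{uniformly on }|z-j|\le\delta.$$
The cost of $V_K$ is bounded by an absolute constant, so (V) holds.

*Condition (D).* Choose $\kappa\in(0,u(w_*))$ so close to $u(w_*)$ that the closed interval
$$I_*=\{w\in[0,1]:\min(u(w),v(w))\ge\kappa\}$$
lies in $(w_*-\frac\delta2,w_*+\frac\delta2)$. Put $E_K(z)=e^{\kappa t}\sigma(t)$ with $t=a_K\nu^z$. By (12) and (13):

- $E_K\to0$ locally uniformly on $\operatorname{int}I_*+\mathbb Z$;
- $|E_K|\to\infty$ locally uniformly outside $(I_*+\mathbb Z)\cup\mathbb Z$.

We have no estimate at the integers, so we combine two shifts. Take $\delta'\in(0,\delta/2)$ with $[w_*-\delta',w_*+2\delta']\subset\operatorname{int}I_*$, and define
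$$D_K(z)=E_K(z+w_*)^2+E_K(z+w_*+\delta')^2-1.$$
If $\langle z\rangle\le\delta'$, both arguments lie in $\operatorname{int}I_*+\mathbb Z$, and $D_K\to-1$. If $\langle z\rangle\ge\delta$, neither argument lies in $I_*+\mathbb Z$ and at most one is an integer, so $D_K\to+\infty$.

Both limits are locally uniform. Thus $D_K$ satisfies (D) on $[1,N]$ for large $K$, and its cost is bounded independently of $K$. Lemma 2 completes the proof. ∎

To apply Theorem 3 to the Lorenz system, we collect the known facts that we need.

**Proposition 1** (known properties of the Lorenz attractor). *System (2) has a compact attractor $\Lambda$ containing the origin $O$, and an invariant probability measure $\mu$ with support $\Lambda$, with the following properties.*

1. *For Lebesgue-almost every point in the basin of $\Lambda$, the time averages along its orbit converge weakly to $\mu$* (Tucker, 2002; Araújo et al., 2009).

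2. *$\Lambda$ contains a nonconstant periodic orbit* (Bautista & Morales, 2006).

3. *Correlations of Hölder functions decay exponentially. In particular, (M1) holds* (Araújo & Melbourne, 2016; 2017).

4. *The flow is a geometric Lorenz flow* (Tucker, 2002; see Araújo et al., 2015, and Araújo & Melbourne, 2017). *In particular, there is a compact surface $\Sigma$ transverse to the flow, with $C^1$ coordinates $(v,w)\in[-1,1]^2$, such that:*
   - *the curve $\Gamma=\{v=0\}$ lies in a compact piece of the stable manifold of $O$, and its points never return to $\Sigma$;*
   - *every other point $\mathbf x\in\Sigma$ first returns to $\Sigma$ after a finite time $R(\mathbf x)$, and $\inf R>0$;*
   - *the $v$-coordinate of the return point is $h(v)$, where $h$ is $C^1$ away from 0, and $|(h^k)'|\ge c_1c_2^k$ wherever defined, with $c_1>0$ and $c_2>1$.*

5. *The measure $\mu$ is a suspension: for Borel sets $E$,*
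$$\mu(E)=\frac{1}{\int R\,d\mu_\Sigma}\int_\Sigma\operatorname{Leb}\{t\in[0,R(\mathbf x)):\Phi_t\mathbf x\in E\}\,d\mu_\Sigma(\mathbf x). \tag{16}$$
*Here $\mu_\Sigma$ is a probability measure whose $v$-marginal is $h$-invariant and has a density of generalized bounded variation* (Keller, 1985; Araújo et al., 2009). *In particular, the essential oscillation of this density on $(v-\epsilon,v+\epsilon)$, integrated over $v$, tends to 0 with $\epsilon$.*

Items 4 and 5 imply the following estimate, which we prove in Appendix A.

**Lemma 5.** *There is a point $\mathbf q\ne O$ on the unstable manifold of the origin such that $\mu(B(\mathbf q,r))\ge r^6$ for all small $r$.*

**Proof of Theorem 2.** We treat the two systems in turn.

*The Lorenz system.* We verify the hypotheses of Theorem 3 for $\varphi=X$, $Y$ or $Z$. Condition (M1) is item 3 of Proposition 1.

For (M2), take $\mathbf q$ from Lemma 5. It belongs to $\operatorname{supp}\mu=\Lambda$. The eigenvalues at the origin are
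$$\lambda_{1,2}=\tfrac12\big(-11\pm\sqrt{1201}\big),\qquad\lambda_3=-\tfrac83,$$
and the unstable eigenvector is $(1,\,1+\lambda_1/10,\,0)$. Along the orbit of $\mathbf q$ we therefore have $X\sim A_1e^{\lambda_1t}$ and $Y\sim A_2e^{\lambda_1t}$ as $t\to-\infty$, with $A_1A_2\ne0$. The third equation of (2) then gives
$$Z(t)=\int_{-\infty}^te^{-\frac83(t-s)}X(s)Y(s)\,ds\sim\frac{A_1A_2}{2\lambda_1+8/3}\,e^{2\lambda_1t}.$$
So (M2) holds for all three coordinates.

For (M3), we show that a periodic solution with a constant coordinate is an equilibrium. We use the fact that periodic solutions of scalar autonomous equations are constant.

- If $X$ is constant, then $Y=X$, and $Z$ solves a scalar autonomous equation. So the solution is constant.
- If $Y$ is constant, then $X$ solves a scalar autonomous equation, and we are in the first case.
- If $Z$ is constant, then $XY$ equals a constant $k$. If $k\ne0$, then $X'=10(k/X-X)$, so $X$ is constant. If $k=0$, then $X\equiv0$ or $Y\equiv0$ by analyticity.

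Thus (M3) follows from item 2, and Theorem 3 applies. Finally, an orbit whose time averages converge to $\mu$ has $\operatorname{supp}\mu=\Lambda$ in its $\omega$-limit set. By item 1, this is the case for almost every point of the basin.

*The planar system.* The origin is a saddle of (3), with eigenvalues $-3$ and $1$ and eigenvectors $(1,-1)$ and $(1,1)$. Both coordinates are nonzero on both eigenvectors.

The boundary of $\Omega$ is parametrized by $X=1-w^2$, $Y=w(1-w^2)$ with $|w|\le1$. Substitution shows that this curve solves (3) when
$$w'=-\tfrac12(1-w^2)(2-w).$$
So the boundary consists of the origin and a homoclinic orbit $\gamma$. In particular, the bounded region $\Omega$ is invariant, and solutions in it are bounded and analytic on $\mathbb R$. Since $\operatorname{div}F=-2+\frac72X$,
$$\Delta=\frac72\int_\gamma X\,dt-\ln3=\frac72\int_{-1}^1\frac{2\,dw}{2-w}-\ln3=6\ln3\ne0.$$

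It remains to check that every nonconstant orbit in $\Omega$ has $\omega$-limit set $\gamma\cup\{O\}$. The function $H=X^2(1-X)-Y^2$ is positive in $\Omega$ and satisfies $H'=(3X-2)H$ along solutions. This has three consequences.

- The only equilibrium in $\Omega$ is $(\frac23,\frac19)$. The linearization there has trace $\frac13$ and determinant $\frac{11}3$, so this point is repelling.
- We have $\operatorname{div}(H^{-7/6}F)=\frac13H^{-7/6}>0$. Since $\Omega$ is simply connected, Dulac's criterion excludes periodic orbits.
- In $\Omega$ we have $H(t)\ge H(0)e^{-2t}$ for $t\ge0$, whereas $H=O(e^{-6t})$ on an orbit converging to the origin. So no orbit in $\Omega$ converges to the origin.

By the Poincaré–Bendixson theorem, the only remaining possibility for the $\omega$-limit set is $\gamma\cup\{O\}$. Theorem 4 now applies. ∎

## 3. Absence of superexpressiveness for non-oscillating planar trajectories

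The solutions of (3) in $\Omega$ oscillate infinitely often. We now show that this is unavoidable for planar polynomial systems. The argument is that of Theorem 1, with Khovanskii's bounds replaced by o-minimality.

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. In such a structure, the number of connected components is uniformly bounded in any definable family of sets (van den Dries, 1998).

Let $\vartheta$ be a nowhere vanishing $C^1$ one-form on a connected open set $U\subset\mathbb R^2$. A *Rolle leaf* of $\vartheta$ is a leaf of the foliation $\vartheta=0$ which is embedded and closed in $U$, and such that every $C^1$ path in $U$ with both ends on the leaf is tangent to $\ker\vartheta$ at some point. We use the following case of Speissegger's theorem, applied to the o-minimal structure of restricted analytic functions.

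**Theorem 5** (Speissegger, 1999). *There is an o-minimal expansion of the real field in which all restrictions of analytic functions to compact intervals are definable, and in which every Rolle leaf of a definable $C^1$ one-form is definable.*

**Theorem 6.** *Let $\mathcal A$ be a finite family of activations, each of which is of one of the following types:*

1. *a piecewise Pfaffian function;*
2. *a coordinate $\sigma$ of a solution, on any interval, of an autonomous polynomial system in $\mathbb R^2$, such that $\sigma'$ has finitely many zeros;*
3. *the restriction to a compact interval of a function analytic in a neighborhood of that interval.*

*Then $\mathcal A$ is not superexpressive.*

*Proof.* We work in the structure of Theorem 5.

**Lemma 6.** *Let $G$ be a definable $C^1$ function on an open set $U\subset\mathbb R^2$. Let $g$ be a $C^1$ function on an open interval $J$, with graph in $U$, such that $g'(x)=G(x,g(x))$. Then $g$ is definable.*

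*Proof.* Replace $U$ by the component of $U\cap(J\times\mathbb R)$ containing the graph. This component is definable, and the graph is a closed embedded leaf of $\vartheta=dy-G\,dx$ in it.

Take a $C^1$ path $(x(s),y(s))$ with both ends on the graph, and put $e(s)=y(s)-g(x(s))$. At each zero of $e$, the derivative $e'$ equals the value of $\vartheta$ on the velocity of the path. If this value never vanished along the path, all zeros of $e$ would be simple, with derivatives of the same sign. This is impossible for two consecutive zeros. So the graph is a Rolle leaf. ∎

Activations of type 3 are definable by Theorem 5. Those of type 1 are definable by Lemma 6, applied successively to the equations of the triangular system.

For type 2, let $\sigma=X$, where $X'=P(X,Y)$ and $Y'=Q(X,Y)$. Split the domain into finitely many points and open intervals on which $X'\ne0$. On each such interval, $Y$ and $t$ are functions of $X$, and
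$$\frac{dY}{dX}=\frac{Q(X,Y)}{P(X,Y)},\qquad\frac{dt}{dX}=\frac1{P(X,Y(X))}.$$
By Lemma 6, first $Y(X)$ and then $t(X)$ are definable. Hence so is the inverse function $\sigma$.

Now fix a one-input architecture. The sets of $x\in[0,1]$ at which the network is defined and positive form a definable family indexed by the weights. Their numbers of components are therefore bounded. So for large $N$ the network cannot approximate $\sin(N\pi x)$ with error less than 1. ∎

Say that a system *generates* an activation if the activation is a coordinate of one of its solutions.

**Corollary 1.** *The least dimension of an autonomous polynomial system generating a superexpressive activation is 2. The least dimension of one generating a superexpressive activation with everywhere positive derivative is 3. Both minima are attained by quadratic systems, with activations analytic on $\mathbb R$.*

*Proof.* Solutions of scalar polynomial equations are Pfaffian, so the first claim follows from Theorems 1 and 2. For the second claim, Theorem 6 excludes dimensions 1 and 2.

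Now append the equation $Z'=X$ to (3), and take a nonconstant solution of (3) in $\Omega$. Then $Z'>0$. Moreover, $X(t)=\lim_{h\to0}(Z(t+h)-Z(t))/h$ has cost at most 2 with respect to the activation $Z$, as in the antiderivative lemma of Yarotsky (2021). Hence $Z$ is superexpressive. ∎

## 4. Discussion

The triangularity assumption in Theorem 1 cannot be dropped even for bounded solutions of two quadratic equations (Theorem 2). In the plane it can be replaced by the assumption that the derivative has finitely many zeros (Theorem 6). For the Lorenz attractor, superexpressiveness is the typical behavior of a trajectory.

Like other fixed-size constructions, ours need very large and precise weights. By Theorem 6 they must also use the activation at arbitrarily late times, since no finite piece of a Lorenz trajectory is superexpressive. We do not treat linear systems, which include Yarotsky's question about $\sin$, and so we do not claim that degree two is minimal. We close with two questions.

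First, can condition (4) be removed? By (11) it is generic: changing the speed of the flow on a small arc of the loop changes $\tau$, while preserving $\alpha$, $\beta$, $\varkappa$ and all orbits. When $\Delta=0$, however, all steps of the staircase (14) have the same height, and our argument gives nothing.

Second, does chaos suffice without an equilibrium? We used the saddle of the Lorenz system to obtain pure exponentials, which can cancel each other in a product. Near a periodic orbit the exponentials carry periodic factors, and we do not know how to remove these with a bounded number of neurons. In particular, we do not know whether typical trajectories of an analytic, exponentially mixing Anosov flow give superexpressive activations.

## A. Proof of Lemma 5

We use items 4 and 5 of Proposition 1. The letters $c$ and $C$ denote positive constants that may change from line to line. Put $\Sigma_\epsilon=\{0<v<\epsilon\}\subset\Sigma$.

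We first show that
$$\mu_\Sigma(\Sigma_\epsilon)\ge c\epsilon\qquad\text{for small }\epsilon. \tag{17}$$
The density of the $v$-marginal has integral 1, and its integrated local oscillation tends to 0. Hence it has a positive essential infimum on some open interval $J$.

As long as the images $h^k(J)$ avoid 0, they are open intervals, and their lengths grow exponentially. So there is a first $k\ge0$ with $0\in h^k(J)$, and $h^k$ is a $C^1$ diffeomorphism of $J$ onto its image. For small $\epsilon$, the preimage of $(0,\epsilon)$ in $J$ has length at least $c\epsilon$. Since the marginal is $h$-invariant, (17) follows.

Next we linearize the flow at the origin. Suppose that $\lambda_i=m_1\lambda_1+m_2\lambda_2+m_3\lambda_3$ with nonnegative integers $m_l$. Comparing the coefficients of $\sqrt{1201}$ gives $m_1-m_2=1,-1,0$ for $i=1,2,3$, respectively. Comparing the rational parts then forces $m_1+m_2+m_3=1$. So there are no resonances.

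By the theorem of Sternberg (1958), there are smooth coordinates $(u_1,u_2,u_3)$ near $O$ in which the flow is $u_i\mapsto e^{\lambda_it}u_i$. We scale them so that they are defined on a neighborhood of the cube $\mathcal K=[-1,1]^3$, and so that $\mathcal K$ is disjoint from $\Sigma$.

Choose $t_0$ such that $\Phi_{t_0}\Gamma$ lies in the interior of $\mathcal K$, in the plane $u_1=0$. By compactness and the bound $\inf R>0$, there is $\epsilon_0>0$ such that every $\mathbf x\in\Sigma_{\epsilon_0}$ satisfies $R(\mathbf x)>t_0$ and $\Phi_{t_0}\mathbf x\in\mathcal K$.

The coordinate $u_1(\Phi_{t_0}\mathbf x)$ is nonzero, since otherwise $\mathbf x$ would never return to $\Sigma$. It has constant sign on the connected set $\Sigma_{\epsilon_0}$, and we may take this sign to be positive. As it is a $C^1$ function vanishing on $\Gamma$,
$$0<u_1(\Phi_{t_0}\mathbf x)\le C\,v(\mathbf x).$$

Put $a=|\lambda_3|/\lambda_1$. Since $\lambda_2<\lambda_3<0$, the orbit of $\mathbf x$ leaves $\mathcal K$, before returning to $\Sigma$, at a point $(1,u_2,u_3)$ with
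$$|u_2|,|u_3|\le\big(C\,v(\mathbf x)\big)^a.$$

Let $\mathbf q$ be the point with coordinates $(1,0,0)$. It lies on the unstable manifold of $O$. For small $r$ and $\epsilon=cr^{1/a}$, every orbit starting in $\Sigma_\epsilon$ comes within distance $r/2$ of $\mathbf q$ before its return.

The ball $B(\mathbf q,r)$ is disjoint from $\Sigma$, and the speed of the flow in it is bounded. So each such orbit spends time at least $cr$ in the ball before its return. By (16) and (17),
$$\mu(B(\mathbf q,r))\ge c\,r^{1+1/a}.$$
Since $\lambda_1<12$, we have $1+1/a<5.5$, and the lemma follows. ∎
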